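\documentclass[final]{siamltex}
\usepackage{amssymb}
\usepackage[leqno]{amsmath}
\usepackage{stmaryrd}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\kn}[1]{\llbracket #1\rrbracket}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\osc}{\operatorname{osc}}

\title{Nonconforming V-cycles with One Smoothing Step: a Criterion for Optimality and Its Consequences for the Morley Element}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the V-cycle in which every level carries its own nonconforming discretization of a Dirichlet problem of order $2m$. We assume a standard smoother, a local prolongation reproducing polynomials of degree $m$, and two approximation hypotheses. The latter hold for all Morley-Wang-Xu elements with constant coefficients on quasi-uniform meshes of a Lipschitz polytope. With one smoothing step and no elliptic regularity, the smallest eigenvalue of the preconditioned operator is then always bounded away from zero. The condition number is uniformly bounded if and only if the smoothed prolongations contract a certain smoothness norm over some fixed number of levels. Every such discretization admits prolongations, in general not injective, for which the V-cycle with one undamped Gauss-Seidel step is a uniform contraction.

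For the Morley element on uniformly refined triangulations, the classical V-cycle with averaging and one Richardson step diverges on sufficiently many levels if the initial mesh contains an equilateral triangle. An explicit injective prolongation restores uniform convergence on every initial mesh, provided that the smoother and the coarsest solve are damped by a sufficiently small fixed factor. With such damping, the classical V-cycle for the planar Crouzeix-Raviart element also converges uniformly.
\end{abstract}

\begin{keywords}
Kirchhoff plates, Morley element, nonconforming multigrid, V-cycle, stable decomposition, intergrid transfer
\end{keywords}

\section{Introduction}
We study the V-cycle multigrid method for the Morley discretization of the clamped Kirchhoff plate and, more generally, for nonconforming discretizations of Dirichlet problems of order $2m$.

The spaces of such methods are not nested, and the coarse bilinear forms are not inherited from the fine ones. Convergence of the W-cycle was proved in \cite{Brenner89a,Brenner89b,BraessVerfurth}, and without full regularity in \cite{Brenner99}. The V-cycle was treated by Brenner \cite{Brenner04} for second order problems and by Zhao \cite{Zhao} for the Morley element. These results require sufficiently many smoothing steps, as does a recent V-cycle theorem for hybrid methods \cite{BadiaManyer}. The theory of Bramble, Pasciak and Xu \cite{BPX} allows a single step if the prolongation does not increase the energy, which is false for the usual averaging operators. Otherwise it gives an optimal preconditioner when the number of steps grows geometrically towards the coarse levels. For cell-centred schemes, divergence of the symmetric V-cycle is shown in \cite{Wong}.

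One smoothing step is known to suffice for other algorithms. Chen, Hu and Huang \cite{CHH} point out the difficulty just described and avoid it by working in the nested moment spaces of the Hellan-Herrmann-Johnson (HHJ) method, following \cite{Chen}. Tang and Xu \cite{TangXu} obtain an optimal multilevel method for the Morley element in the abstract Schwarz framework. Auxiliary space methods \cite{Xu96,Graded} give a third route. For additive methods, Oswald \cite{Oswald92a,Oswald97,Oswald08} recognized the importance of the iterated prolongations and analyzed them as subdivision schemes. He proved optimality for the Crouzeix-Raviart element and found exponential growth for the Morley element. Stevenson \cite{Stevenson} used the same quantities as a guide in designing a Morley prolongation.

We return to the V-cycle with rediscretized coarse levels and ask exactly when a fixed number of smoothing steps, in particular one, is enough. Let $A_J$ be the stiffness operator on level $J$ and $B_J$ the V-cycle operator. We work under hypotheses (H1), (H2) on the discretization, (P) on the prolongation and (R) on the smoother, none of which involves elliptic regularity. Theorem~\ref{thm:main} states that
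\[
\inf_J\lambda_{\min}(B_JA_J)>0,\qquad
\sup_J\kappa(B_JA_J)<\infty\ \Longleftrightarrow\ N_q<1\text{ for some }q .
\]
Here $N_q$ is the norm of $q$ consecutive smoothed prolongations with respect to a smoothness norm. For the Morley element this norm is equivalent to a norm of the jumps of the bending moments across edges. To our knowledge, this is the first necessary and sufficient condition for optimality of the nonconforming V-cycle. Theorem~\ref{thm:exist} then constructs, for every discretization and smoother satisfying the hypotheses, prolongations that make the cycle a uniform contraction.

For uniformly refined planar meshes and constant coefficients we also treat three concrete transfer operators. Averaging for the Morley element makes the cycle with one Richardson step diverge if the initial mesh contains an equilateral triangle. A new injective Morley prolongation gives uniform convergence with one sufficiently damped step and a damped coarsest solve, and so does the classical Crouzeix-Raviart prolongation. The Morley results also apply to the hybridized lowest order HHJ method, which is equivalent to the Morley method with a modified load \cite{ArnoldBrezzi}.

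Section 2 introduces the hypotheses and verifies them for the Morley-Wang-Xu elements. Section 3 contains two multilevel inequalities, Section 4 the general V-cycle theory, and Section 5 the planar applications.

\section{Nonconforming Methods for Problems of Order $2m$}
Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $m\geq1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $|\cdot|_s$ for the $H^s$ seminorm, and $\mathbb P_m$ for the polynomials of degree at most $m$. Functions on $\Omega$ are extended by zero. The constants hidden in $\lesssim$ and $\eqsim$ do not depend on any level index.

\subsection{Hypotheses and a Smoothness Norm}
Let $h_k=2^{1-k}h_1$ for $k\geq1$. For $v\in L^2(\Omega)$ set
\[
\sn{v}_k:=h_k^{-m}\|v\|,\qquad
\kn{v}_k:=\inf_{g\in H_0^{m+1}(\Omega)}\big(\sn{v-g}_k+h_k|g|_{m+1}\big).
\]
Both are norms, $\kn{v}_k\leq\sn{v}_k$, and each changes by a bounded factor when $k$ changes by one.

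Let $M_k\subset L^2(\Omega)$ be spaces of finite, strictly increasing dimension. Let $a_k$ be a symmetric positive definite form on $M_k$, and define $A_k:M_k\to M_k$ by $(A_kv,w)=a_k(v,w)$. We assume the following.
\begin{itemize}
\item[(H1)] For $v\in M_k$,
\[
a_k(v,v)\eqsim\inf_{g\in H_0^m(\Omega)}\big(\sn{v-g}_k^2+|g|_m^2\big).
\]
\item[(H2)] There are linear maps $\Pi_k:H_0^{m+1}(\Omega)\to M_k$ with
\[
\sn{g-\Pi_kg}_k+h_k^m\|A_k\Pi_kg\|\lesssim h_k|g|_{m+1}.
\]
\end{itemize}
Taking $g=0$ in (H1) gives $\|A_k\|\lesssim h_k^{-2m}$. Writing $v=(v-\Pi_kg)+\Pi_kg$ and using (H2), we obtain
\begin{equation}\label{eq:res}
h_k^m\|A_kv\|\lesssim\kn{v}_k\quad\forall\,v\in M_k,\qquad
\kn{\Pi_kg}_k\lesssim h_k|g|_{m+1}.
\end{equation}

We need a local description of $\kn{\cdot}_k$. For $H>0$, let $\mathcal Z_H$ be spanned by those tensor product B-splines $\varphi_i$ of degree $m+1$ on the grid $H\mathbb Z^n$ whose supports lie in $\overline\Omega$. Then
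\[
\mathcal Z_H\subset\mathcal Z_{H/2}\subset H_0^{m+1}(\Omega).
\]
Choose dual functions $\varphi_i^*$ supported in the support of $\varphi_i$ and obtained from one bounded function by translation and scaling (cf.~\cite{Schumaker}). The operator $Z_Hv:=\sum_i(v,\varphi_i^*)\varphi_i$ is a projection onto $\mathcal Z_H$.

Fix $R\geq2m+3$. For a grid cell $Q$ meeting $\Omega$, let $Q^*$ be the concentric open cube of side $RH$. Put $\mathbb P_Q:=\mathbb P_m$ if $Q^*\subset\Omega$, and $\mathbb P_Q:=\{0\}$ otherwise. Define
\[
\osc_H(v)^2:=\sum_Q\min_{p\in\mathbb P_Q}\|v-p\|_{Q^*}^2 .
\]

\begin{lemma}\label{lem:osc}
For $v\in L^2(\Omega)$ and $g\in H_0^{m+1}(\Omega)$, with constants independent of $H$,
\[
\|v-Z_Hv\|+H^{m+1}|Z_Hv|_{m+1}\lesssim\osc_H(v)\lesssim\|v-g\|+H^{m+1}|g|_{m+1}.
\]
In particular, $\kn{v}_k\eqsim h_k^{-m}\osc_{h_k}(v)$.
\end{lemma}
\begin{proof}
If $p\in\mathbb P_Q$, then $Z_Hp=p$ on $Q$. By scaling,
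\[
\|Z_Hv-p\|_Q+H^{m+1}|Z_Hv|_{m+1,Q}\lesssim\|v-p\|_{Q^*},
\]
which gives the first inequality. Next,
\[
\min_{p\in\mathbb P_Q}\|g-p\|_{Q^*}\lesssim H^{m+1}|g|_{m+1,2Q^*}.
\]
For $Q^*\subset\Omega$ this is the Bramble-Hilbert lemma. Otherwise $g$ vanishes on a ball of radius $\eqsim H$ in the doubled cube $2Q^*$, and it is the Friedrichs inequality. Summation over $Q$ gives the second inequality.
\end{proof}

We call a linear operator $X$ \emph{locally exact} on level $k$ if, for $H=h_k$ and some fixed $R$, it satisfies $\|Xv-p\|_Q\lesssim\|v-p\|_{Q^*}$ for all $Q$ and $p\in\mathbb P_Q$. Any bounded local formula that reproduces $\mathbb P_m$ away from $\partial\Omega$ has this property. Lemma~\ref{lem:osc} then gives
\begin{equation}\label{eq:local}
\sn{Xv-v}_k\lesssim\kn{v}_k .
\end{equation}

\subsection{Morley-Wang-Xu Elements}
Let $\Omega$ be a Lipschitz polytope, $n\geq2$ and $1\leq m\leq n$. Let $\mathcal T_k$ be nested, shape regular, quasi-uniform simplicial meshes of size $h_k$. We recall the following from \cite{WangXu}.

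The space $M_k$ consists of the piecewise $\mathbb P_m$ functions with the following property. For every subsimplex $F$ of codimension $j$, $1\leq j\leq m$, the means over $F$ of all derivatives of order $m-j$ are single valued, and they vanish if $F\subset\partial\Omega$. The degrees of freedom are the means of the normal derivatives of that order. For $m=1$ this is the Crouzeix-Raviart space, and for $m=n=2$ it is the Morley space.

The canonical interpolation $\Pi_k:H_0^m(\Omega)\to M_k$ acts elementwise and reproduces $\mathbb P_m$. With $E_k$ denoting elementwise averaging,
\begin{equation}\label{eq:comm}
\nabla_h^m\Pi_kg=E_k\nabla^mg,\qquad
\|g-\Pi_kg\|\lesssim h_k^s|g|_s\quad(s=m,\ m+1).
\end{equation}
On every level we take $a_k(v,w)=a(v,w):=(\mathcal D\nabla_h^mv,\nabla_h^mw)$, where $\mathcal D$ is constant, symmetric and positive definite. For piecewise polynomials set
\[
j_k(v)^2:=h_k\sum_F\|[\nabla_h^mv]\|_F^2 .
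\]
The sum runs over all faces of $\mathcal T_k$, and on $\partial\Omega$ the jump is the trace. For piecewise $\mathbb P_m$ functions, inverse estimates give
\begin{equation}\label{eq:inv}
j_k(v)\lesssim\|\nabla_h^mv\|\lesssim\sn{v}_k .
\end{equation}

\begin{lemma}\label{lem:mwx}
These discretizations satisfy {\rm(H1)} and {\rm(H2)}. Moreover, $\kn{v}_k\eqsim j_k(v)$ for $v\in M_k$.
\end{lemma}
\begin{proof}
For $g\in H_0^{m+1}(\Omega)$, the jumps of $E_k\nabla^mg$ are those of $(E_k-\Id)\nabla^mg$. The trace inequality gives $j_k(\Pi_kg)\lesssim h_k|g|_{m+1}$. Applying \eqref{eq:inv} to $v-\Pi_kg$, we get $j_k(v)\lesssim\kn{v}_k$.

Conversely, let $p$ be the difference of the two polynomial pieces of $v$ at a face $F$, the exterior piece being zero. Each derivative of $p$ of order less than $m$ has mean zero on a subsimplex of $F$, and so vanishes at a point of $F$. Repeated integration gives $|p|\lesssim h_k^m|\nabla^mp|$ within distance $O(h_k)$ of $F$.

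Since $\Omega$ is Lipschitz, any two simplices meeting $Q^*$ are joined by a chain of boundedly many face neighbors. If $Q^*\not\subset\Omega$, they are joined in the same way to a boundary face. Summing along these chains gives $\osc_{h_k}(v)\lesssim h_k^mj_k(v)$, that is, $\kn{v}_k\lesssim j_k(v)$.

Integrate $a(v,w)$ by parts once on each simplex. Only the face means of $\nabla^{m-1}w$ enter, and these are single valued. Hence $|a(v,w)|\lesssim j_k(v)\sn{w}_k$, and (H2) follows.

For $g\in H_0^m(\Omega)$, \eqref{eq:comm} and \eqref{eq:inv} give
\[
\|\nabla_h^mv\|\lesssim\sn{v-\Pi_kg}_k+|g|_m\lesssim\sn{v-g}_k+|g|_m .
\]
Finally, choose $g$ with $\sn{v-g}_k+h_k|g|_{m+1}\leq2\kn{v}_k\lesssim\|\nabla_h^mv\|$. Then
\[
|g|_m\lesssim h_k|g|_{m+1}+\sn{\Pi_kg-v}_k+\|\nabla_h^mv\|\lesssim\|\nabla_h^mv\|,
\]
which proves (H1).
\end{proof}

\section{Stable Decomposition and Its Converse}
We assume (H1) and (H2). Since the spaces are not nested, we work with sequences $u_k\in M_k$, $1\leq k\leq J$, and put $u_0=0$.

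\begin{lemma}[Strengthened Cauchy-Schwarz inequality]\label{lem:scs}
Let $L\geq1$, $H_k=Lh_k$ and $w_k\in H_0^{m+1}(\Omega)$. Put $t_k=H_k^{-m}\|w_k\|+H_k|w_k|_{m+1}$. Then
\[
\Big|\sum_{k=1}^Jw_k\Big|_m^2\lesssim\sum_{k=1}^Jt_k^2,
\]
with a constant depending only on $m$ and $n$.
\end{lemma}
\begin{proof}
The Fourier transform gives $|w_k|_{m-1}\lesssim H_kt_k$. For $j\leq k$, integration by parts yields
\[
|(\nabla^mw_j,\nabla^mw_k)|\lesssim|w_j|_{m+1}|w_k|_{m-1}\lesssim2^{j-k}t_jt_k .
\]
Now sum over $j$ and $k$.
\end{proof}

\begin{lemma}\label{lem:upper}
Every sequence $u_k\in M_k$ satisfies
\[
a_J(u_J,u_J)\lesssim\sum_{k=1}^J\big(\sn{u_k-u_{k-1}}_k^2+\kn{u_k}_k^2\big).
\]
\end{lemma}
\begin{proof}
Choose $g_k$ with $\sn{u_k-g_k}_k+h_k|g_k|_{m+1}\leq2\kn{u_k}_k$, and let $g_0=0$. Apply Lemma~\ref{lem:scs} with $L=1$ to $w_k=g_k-g_{k-1}$. Since
\[
t_k\lesssim\sn{u_k-u_{k-1}}_k+\kn{u_k}_k+\kn{u_{k-1}}_{k-1},
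\]
this bounds $|g_J|_m^2$ by the required sum. Hypothesis (H1) with $g=g_J$ completes the proof.
\end{proof}

\begin{theorem}[Stable decomposition]\label{thm:sd}
For each $v\in M_J$ there is a sequence $u_k\in M_k$ with $u_J=v$ and
\[
\sum_{k=1}^J\big(\sn{u_k-u_{k-1}}_k^2+\kn{u_k}_k^2\big)\lesssim a_J(v,v).
\]
\end{theorem}
\begin{proof}
On a bounded Lipschitz domain, $H_0^m$ is the interpolation space of index $m/(m+1)$ between $L^2$ and $H_0^{m+1}$ \cite{Bramble95}. As $h_k^m\kn{g}_k$ is the $K$-functional of this pair at $h_k^{m+1}$, we have
\[
\sum_{k\geq1}\kn{g}_k^2\lesssim|g|_m^2\quad\forall\,g\in H_0^m(\Omega).
\]
Also $\kn{v}_k\leq\kn{g}_k+2^{m(k-J)}\sn{v-g}_J$. Thus (H1) gives $\sum_{k=1}^J\kn{v}_k^2\lesssim a_J(v,v)$.

For $k<J$ let $u_k=\Pi_kZ_{h_k}v$. By Lemma~\ref{lem:osc} and (H2), $\sn{u_k-v}_k\lesssim\kn{v}_k$. Therefore
\[
\sn{u_k-u_{k-1}}_k+\kn{u_k}_k\lesssim\kn{v}_k .
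\]
For $k=1$ we have used $\sn{v}_1\lesssim\kn{v}_1$, which follows from the Friedrichs inequality.
\end{proof}

\section{Multigrid Methods with One Smoothing Step}

\subsection{The V-cycle}
Let $I_k:M_{k-1}\to M_k$ be the prolongation and $R_k:M_k\to M_k$ the smoother. A superscript $t$ denotes the $L^2$ adjoint. Put $B_1=A_1^{-1}$. For $k\geq2$ and $f\in M_k$, compute $B_kf$ as follows.
\begin{enumerate}
\item Presmoothing: $x_1=R_k^tf$.
\item Coarse grid correction: $x_2=x_1+I_kB_{k-1}I_k^t(f-A_kx_1)$.
\item Postsmoothing: $B_kf=x_2+R_k(f-A_kx_2)$.
\end{enumerate}
Set $K_k=\Id-R_kA_k$ and $\overline R_k=R_k+R_k^t-R_kA_kR_k^t$. Direct calculation gives
\begin{equation}\label{eq:rec}
B_k=\overline R_k+K_kI_kB_{k-1}I_k^tK_k^t,\qquad
A_k^{-1}=\overline R_k+K_kA_k^{-1}K_k^t .
\end{equation}
Our assumptions on the components are
\begin{itemize}
\item[(P)] $\sn{I_kv-v}_k\lesssim\kn{v}_{k-1}$ for $v\in M_{k-1}$;
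\item[(R)] $\|R_kv\|\lesssim h_k^{2m}\|v\|$ and $h_k^{2m}\|v\|^2\lesssim(\overline R_kv,v)$ for $v\in M_k$.
\end{itemize}
By \eqref{eq:local}, every locally exact prolongation satisfies (P).

Condition (R) is the usual smoothing condition (cf.~\cite{Xu92}). Suppose that the basis is $L^2$ stable, the stiffness matrix has boundedly many entries per row, and $a_k(\varphi,\varphi)\eqsim\sn{\varphi}_k^2$ for the basis functions. This is the case for the elements of Section 2.2. Then (R) holds for one Gauss-Seidel step in any ordering and for one suitably damped Jacobi or Richardson step. It also holds if $R_k$ stands for any fixed number of such steps.

Define the smoothed prolongations and their products by
\[
S_k:=K_kI_k,\qquad W_{l,k}:=S_lS_{l-1}\cdots S_{k+1},\qquad W_{k,k}:=\Id .
\]
By (R) and \eqref{eq:res}, $\sn{R_kA_kw}_k\lesssim\kn{w}_k$. Together with (P), this gives
\begin{equation}\label{eq:cons}
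\sn{S_kv-v}_k\lesssim\kn{v}_{k-1}\quad\forall\,v\in M_{k-1}.
\end{equation}
With $\overline R_1:=B_1$, the recursion \eqref{eq:rec} reads $B_J=\sum_kW_{J,k}\overline R_kW_{J,k}^t$. The standard formula for the inverse of such a sum is
\begin{equation}\label{eq:frame}
(B_J^{-1}v,v)=\min\Big\{\sum_{k=1}^J(\overline R_k^{-1}v_k,v_k):\ v=\sum_{k=1}^JW_{J,k}v_k,\ v_k\in M_k\Big\}.
\end{equation}
Under (R), we have $(\overline R_k^{-1}v_k,v_k)\eqsim\sn{v_k}_k^2$. The constraint in \eqref{eq:frame} says that $v=u_J$, where
\begin{equation}\label{eq:traj}
u_1=v_1,\qquad u_k=S_ku_{k-1}+v_k .
\end{equation}

\subsection{A Necessary and Sufficient Condition}
For $q\geq0$ put
\[
N_q:=\sup_{k\geq1}\ \sup_{0\neq v\in M_k}\frac{\kn{W_{k+q,k}v}_{k+q}}{\kn{v}_k}.
\]
Then $N_0=1$, $N_{q+q'}\leq N_qN_{q'}$, and $N_1<\infty$ by \eqref{eq:cons}. Hence $N_q<1$ holds for some $q$ if and only if $N_q\to0$, and in that case the decay is geometric. The property is unaffected by a change to uniformly equivalent norms. For the elements of Section 2.2 it can therefore be tested with $j_k$.

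\begin{theorem}\label{thm:main}
Assume {\rm(H1)}, {\rm(H2)}, {\rm(P)} and {\rm(R)}. Then
\begin{equation}\label{eq:bounds}
1\lesssim\lambda_{\min}(B_JA_J)\leq1,\qquad
\lambda_{\max}(B_JA_J)\lesssim\Big(\sum_{q=0}^{J-1}N_q\Big)^2 .
\end{equation}
Moreover, $\sup_J\kappa(B_JA_J)<\infty$ if and only if $N_q<1$ for some $q$.
\end{theorem}
\begin{proof}
\emph{Step 1: the smallest eigenvalue.} Given $v\in M_J$, take the sequence $u_k$ from Theorem~\ref{thm:sd} and define $v_k$ by \eqref{eq:traj}. By \eqref{eq:cons},
\[
\sn{v_k}_k\lesssim\sn{u_k-u_{k-1}}_k+\kn{u_{k-1}}_{k-1}.
\]
Hence $\sum_k\sn{v_k}_k^2\lesssim a_J(v,v)$, and \eqref{eq:frame} gives the lower bound.

For $J\geq2$ we have $\dim M_{J-1}<\dim M_J$, so some $f\neq0$ satisfies $I_J^tK_J^tf=0$. By \eqref{eq:rec}, $(B_Jf,f)\leq(A_J^{-1}f,f)$. Thus $\lambda_{\min}\leq1$.

\emph{Step 2: the largest eigenvalue.} For arbitrary $v_k$, define $u_k$ by \eqref{eq:traj}. Then
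\[
\kn{u_k}_k\leq\sum_{j\leq k}N_{k-j}\sn{v_j}_j,\qquad
\sn{u_k-u_{k-1}}_k\lesssim\sn{v_k}_k+\kn{u_{k-1}}_{k-1}.
\]
Lemma~\ref{lem:upper} and Young's convolution inequality yield
\[
a_J(u_J,u_J)\lesssim\Big(\sum_{q<J}N_q\Big)^2\sum_k\sn{v_k}_k^2 .
\]
This proves \eqref{eq:bounds} and the sufficiency of the condition.

\emph{Step 3: optimality implies that $N_q$ is bounded.} Assume that $\kappa(B_lA_l)\leq\Lambda$ for all $l$, and allow the constants to depend on $\Lambda$. By Step 1, $\lambda_{\max}(B_lA_l)\leq\Lambda$. Theorem~\ref{thm:sd} contains the estimate $\kn{v}_l^2\lesssim a_l(v,v)$. So \eqref{eq:frame} gives
\begin{equation}\label{eq:bessel}
\Big\llbracket\sum_{j\leq l}W_{l,j}v_j\Big\rrbracket_l^2\lesssim\sum_{j\leq l}\sn{v_j}_j^2\quad\forall\,v_j\in M_j .
\end{equation}
For $g\in H_0^{m+1}(\Omega)$ we have the telescoping identity
\[
W_{l,k}\Pi_kg=\Pi_lg+\sum_{j=k+1}^lW_{l,j}(S_j\Pi_{j-1}g-\Pi_jg).
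\]
By \eqref{eq:cons}, \eqref{eq:res} and (H2), $\sn{S_j\Pi_{j-1}g-\Pi_jg}_j\lesssim h_j|g|_{m+1}$. Therefore
\begin{equation}\label{eq:smooth}
\kn{W_{l,k}\Pi_kg}_l\lesssim h_k|g|_{m+1}.
\end{equation}
For $v\in M_k$, apply \eqref{eq:bessel} to the single term $v-\Pi_kg$ and add \eqref{eq:smooth}. Taking the infimum over $g$ shows that $N_q\lesssim1$.

\emph{Step 4: optimality implies that $N_q\to0$.} We average over levels, in the spirit of Datko's theorem on stable semigroups \cite{Datko}. Let $v\in M_k$ with $\kn{v}_k=1$, and put $u_j=W_{j,k}v$ and $l=k+q$. By Step 3 and \eqref{eq:cons},
\[
\kn{u_j}_j\lesssim1\quad(j\geq k),\qquad\|u_j-u_{j-1}\|\lesssim h_j^m\quad(j>k).
\]
Fix $1\leq r\leq q$. For $k+r\leq j\leq l$ choose $g_j\in H_0^{m+1}(\Omega)$ with
\[
\sn{u_{j-r}-g_j}_{j-r}+h_{j-r}|g_j|_{m+1}\lesssim1,
\]
and set $v_j=u_j-\Pi_jg_j$. Each of $u_j-u_{j-r}$, $u_{j-r}-g_j$ and $g_j-\Pi_jg_j$ has $L^2$ norm $\lesssim h_{j-r}^m$. Hence $\sn{v_j}_j\lesssim2^{mr}$. By \eqref{eq:smooth}, $\kn{W_{l,j}\Pi_jg_j}_l\lesssim2^{-r}$.

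For each of these $q-r+1$ values of $j$,
\[
u_l=W_{l,j}v_j+W_{l,j}\Pi_jg_j .
\]
Average the identities, and apply \eqref{eq:bessel} to the first terms. This gives
\[
N_q\lesssim2^{mr}(q-r+1)^{-1/2}+2^{-r},
\]
with a constant independent of $q$ and $r$. Let first $q\to\infty$ and then $r\to\infty$.
\end{proof}

The criterion involves products of fixed length, so it survives small perturbations. Let $N_q^0$ be defined like $N_q$, with $I_k$ in place of $S_k$.

\begin{corollary}\label{cor:damped}
Assume {\rm(H1)}, {\rm(H2)}, {\rm(P)}, and $N_q^0<1$ for some $q$. Let $R_k=\omega D_k^{-1}$, where $D_k$ is symmetric and $(D_kv,v)\eqsim\sn{v}_k^2$, as for the Jacobi and Richardson methods. There are $\omega_0,c>0$, independent of $J$, such that the following hold for $0<\omega\leq\omega_0$.
\begin{itemize}
\item[\rm(i)] The numbers $\kappa(B_JA_J)$ are bounded uniformly in $J$.
\item[\rm(ii)] If the coarsest solve is replaced by $B_1=\omega A_1^{-1}$, then
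\[
\|\Id-B_JA_J\|_{a_J}\leq1-c\,\omega .
\]
\end{itemize}
\end{corollary}
\begin{proof}
By \eqref{eq:res} and (P), $\sn{(S_k-I_k)v}_k\lesssim\omega\kn{v}_{k-1}$. For the given $q$ and $\omega\leq1$, it follows that $N_q\leq N_q^0+C_q\omega$. Thus, for small $\omega$, the sum $\sum_iN_i$ and the constant in \eqref{eq:cons} are bounded independently of $\omega$. For small $\omega$ and $k\geq2$ we also have $(\overline R_kv,v)\eqsim\omega h_k^{2m}\|v\|^2$. Theorem~\ref{thm:main} gives (i).

In case (ii), the last equivalence includes $k=1$. Steps 1 and 2 then show that all eigenvalues of $B_JA_J$ lie in an interval $[c\omega,C\omega]$. Reduce $\omega_0$ so that $C\omega_0\leq1$.
\end{proof}

\subsection{Uniform Contraction without Damping}
By Theorem~\ref{thm:main}, a V-cycle can fail only by overcorrecting. We now prevent this by filtering the coarse correction through a spline space. Spaces spanned by the basis functions of a background grid that are supported in $\Omega$ go back to \cite{KY}; see \cite{Graded} for a spline auxiliary space for the Morley element.

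\begin{theorem}\label{thm:exist}
Assume {\rm(H1)}, {\rm(H2)} and {\rm(R)}, and let $I_k=\Pi_kZ_{Lh_k}$. There is $L_0\geq1$ such that, for each $L\geq L_0$, some $\delta<1$ independent of $J$ satisfies
\[
0\leq a_J\big((\Id-B_JA_J)v,v\big)\leq\delta\,a_J(v,v)\quad\forall\,v\in M_J .
\]
In particular, this applies to all elements of Section 2.2 with one undamped Gauss-Seidel step.
\end{theorem}
\begin{proof}
Put $H_k=Lh_k$. Lemma~\ref{lem:osc} and (H2) give (P), with a constant depending on $L$. So Theorem~\ref{thm:main} provides $\delta$. It remains to prove $B_J\leq A_J^{-1}$ for $J\geq2$. By \eqref{eq:rec}, it suffices that $I_JB_{J-1}I_J^t\leq A_J^{-1}$, or equivalently
\begin{equation}\label{eq:goal}
a_J(I_Ju,I_Ju)\leq(B_{J-1}^{-1}u,u)\quad\forall\,u\in M_{J-1}.
\end{equation}
The constants below do not depend on $L$.

Write $u=u_{J-1}$ as in \eqref{eq:traj}, with $v_k$ attaining the minimum in \eqref{eq:frame}. Let $g_0=0$ and $g_k=Z_{H_{k+1}}u_k$. For $k\geq2$ we have $u_k=K_k\Pi_kg_{k-1}+v_k$. By (H2) and (R),
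\[
\sn{u_k-g_{k-1}}_k\lesssim h_k|g_{k-1}|_{m+1}+\sn{v_k}_k,
\]
and this also holds for $k=1$. The spline spaces are nested, so
\[
w_k:=g_k-g_{k-1}=Z_{H_{k+1}}(u_k-g_{k-1}).
\]
Let $t_k$ be as in Lemma~\ref{lem:scs}. Then $h_k|g_{k-1}|_{m+1}\leq\sum_{j<k}2^{j-k}t_j$. Lemma~\ref{lem:osc} with $g=0$ gives
\[
t_k\lesssim L^{-m}\sn{u_k-g_{k-1}}_k\lesssim L^{-m}\Big(\sum_{j<k}2^{j-k}t_j+\sn{v_k}_k\Big).
\]
For large $L$ the convolution can be absorbed in $\ell^2$, whence $\sum_kt_k^2\lesssim L^{-2m}\sum_k\sn{v_k}_k^2$.

Since $I_Ju=\Pi_Jg_{J-1}$, we conclude from (H1), (H2) and Lemma~\ref{lem:scs} that
\[
a_J(I_Ju,I_Ju)\lesssim h_J^2|g_{J-1}|_{m+1}^2+|g_{J-1}|_m^2
\lesssim\sum_kt_k^2\lesssim L^{-2m}(B_{J-1}^{-1}u,u).
\]
This implies \eqref{eq:goal} for large $L$.
\end{proof}

\begin{remark}\rm
For the elements of Section 2.2, this $I_k$ is a product of two matrices with $O(\dim M_k)$ nonzero entries, uniformly in $L$. A cycle therefore has linear cost, and a large $L$ does not increase that cost. However, $I_k$ is in general not injective, and $\delta$ depends on $L$. $\Box$
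\end{remark}

\section{Transfer Operators for Planar Elements}
From now on $\Omega$ is a Lipschitz polygon and $\mathcal T_1$ is any triangulation of it. The mesh $\mathcal T_{k+1}$ is formed by joining the edge midpoints of $\mathcal T_k$, and $h_k$ is the largest edge length. For the Morley element we take
\[
a(v,w)=(1-\nu)(\nabla_h^2v,\nabla_h^2w)+\nu(\Delta_hv,\Delta_hw)
\]
with a constant Poisson ratio $\nu\in[0,1/2)$.

The classical \emph{averaging prolongation} evaluates each interior fine degree of freedom on the coarse triangles containing its vertex or edge, and takes the mean. It is locally exact, so it satisfies (P).

\subsection{Divergence of the Classical Morley V-cycle}
Let $m_e$ be the midpoint of the edge $e$. Define the mesh dependent product
\[
\langle v,w\rangle_k:=h_k^2\sum_{\text{vertices }z}v(z)w(z)+h_k^4\sum_{\text{edges }e}\partial_nv(m_e)\,\partial_nw(m_e),
\]
and define $\widehat A_k$ by $\langle\widehat A_kv,w\rangle_k=a(v,w)$. By a Richardson step we mean $K_k=\Id-\tau_k\widehat A_k$ with $0<\tau_k\leq1/\lambda_{\max}(\widehat A_k)$.

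\begin{theorem}\label{thm:div}
Suppose that $\mathcal T_1$ contains an equilateral triangle. Then the Morley V-cycle with the averaging prolongation and one Richardson step satisfies
\[
\lambda_{\max}(B_JA_J)\gtrsim(25/24)^{2J}.
\]
In particular, it diverges for large $J$. The growth is also exponential for one Jacobi step with any fixed damping factor $0<\omega<4/15$.
\end{theorem}
\begin{proof}
Let $z$ be a vertex of $\mathcal T_3$ interior to the equilateral triangle. For $k\geq3$, the triangles $T\in\mathcal T_k$ at $z$ form a regular hexagon of side $s\leq h_k$. Orient the normals of its six spokes counterclockwise, and put
\[
c_k(v):=\sum_{e\ni z}\partial_nv(m_e).
\]
Let $\psi_k$ be the sum of the six corresponding basis functions, and $\varphi_k$ the basis function of the vertex $z$.

The functionals $v\mapsto c_{k+1}(I_{k+1}v)$ and $v\mapsto a(v,\psi_k)$ involve only the degrees of freedom on the hexagon. They are invariant under its rotations and change sign under its reflections. Each vertex value, and each outward normal derivative on an outer edge, is fixed by some reflection, so its coefficient vanishes. Both functionals are therefore multiples of $c_k$.

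On the triangle with vertices $z=0$ and $s(\sqrt3/2,\pm1/2)$, we have
\[
\psi_k=\sqrt3\,y-\frac{2xy}{s},\qquad
\varphi_k=1-\frac{\sqrt3\,x}{s}+\frac{x^2-y^2}{s^2}.
\]
On either spoke, at distance $ts$ from $z$, the normal derivative of $\psi_k$ is $3/2-t$. Both functions are harmonic, with $|\nabla^2\psi_k|^2=8/s^2$ and $|\nabla^2\varphi_k|^2=8/s^4$. Evaluating the two functionals at $\psi_k$, we obtain
\begin{equation}\label{eq:pin}
c_{k+1}(I_{k+1}v)=\tfrac54\,c_k(v),\qquad
a(v,\psi_k)=\alpha\,c_k(v),\qquad\alpha:=8(1-\nu)|T|/s^2 .
\end{equation}
The number $\alpha$ does not depend on $k$. Also $a(\varphi_k,\varphi_k)=6\alpha/s^2$, so $\lambda_{\max}(\widehat A_k)\geq6\alpha h_k^{-4}$.

Now $c_k(\widehat A_kv)=h_k^{-4}a(v,\psi_k)=\alpha h_k^{-4}c_k(v)$. A Richardson step thus multiplies $c_k$ by a factor of at least $5/6$. Hence $c_J(W_{J,3}\psi_3)\geq6(25/24)^{J-3}$. By \eqref{eq:pin} and the Cauchy-Schwarz inequality, $c_J(v)^2\lesssim a(v,v)$. Finally, \eqref{eq:frame} gives
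\[
\lambda_{\max}(B_JA_J)\geq\frac{a(W_{J,3}\psi_3,W_{J,3}\psi_3)}{(\overline R_3^{-1}\psi_3,\psi_3)}\gtrsim(25/24)^{2J}.
\]

For the Jacobi method, each triangle carries at most six basis functions, so $\overline R_k$ is positive definite when $\omega<1/3$. The diagonal entry of a spoke is $32|T|/(3s^2)$. A smoothed prolongation therefore multiplies $c_k$ by $\frac54\big(1-\frac34(1-\nu)\omega\big)$, which exceeds one if $\omega<4/15$.
\end{proof}

\subsection{A Stable Prolongation for the Morley Element}
Let $T$ have vertices $z_1,z_2,z_3$ and barycentric coordinates $\lambda_i$. Put $\ell_i=\lambda_{i+1}-\lambda_{i+2}$, with indices modulo three. The six lines $\ell_i=0$ and $\lambda_i=1/2$ form the Powell-Sabin split of $T$ into twelve triangles.

We use the following facts from \cite{PowellSabin}. A $C^1$ piecewise quadratic on this split is uniquely determined by its values and gradients at the vertices and its normal derivatives at the edge midpoints. These data define a $C^1$ finite element. The normal derivative is linear on each half edge, so its midpoint value may be replaced by its edge mean.

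Let $\mathcal U_k\subset H_0^2(\Omega)$ be the resulting space on $\mathcal T_k$. Its degrees of freedom are those of $M_k$ together with the gradients at the interior vertices. The splits are nested, so $\mathcal U_{k-1}\subset\mathcal U_k$; this was exploited in \cite{Oswald92b}. Our aim is to recover the missing gradients from Morley data in a way that is exact on $\mathcal U_{k-1}$.

Let $v\in M_k$, $k\geq2$, and $T\in\mathcal T_{k-1}$. Denote by $\mathsf H_i$ the Hessian of $v$ on the child of $T$ at $z_i$, and by $\mathsf H_0$ its Hessian on the central child. Set
\begin{equation}\label{eq:beta}
\beta_3(v):=\tfrac16\,(z_3-z_2)^T(\mathsf H_1-\mathsf H_0)(z_1+z_3-2z_2),
\end{equation}
and define $\beta_1,\beta_2$ by cyclic permutation. On $T$ put
\[
\widetilde v:=v+\sum_{i=1}^3\beta_i(v)\,(\Id-\Pi_k)(\ell_i|\ell_i|).
\]
For $k=1$ put $\widetilde v=v$.

Define $G_kv\in\mathcal U_k$ by two conditions. First, $\Pi_kG_kv=v$. Second, at each interior vertex, $\nabla G_kv$ is the mean of the gradients of $\widetilde v$ from the adjacent triangles of $\mathcal T_k$. The new prolongation is
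\begin{equation}\label{eq:new}
I_{k+1}:=\Pi_{k+1}G_k .
\end{equation}
Both $G_k$ and $I_{k+1}$ are locally exact. By \eqref{eq:comm}, $E_k\nabla_h^2I_{k+1}v=\nabla_h^2v$, so $I_{k+1}$ is injective.

\begin{lemma}\label{lem:new}
The prolongations \eqref{eq:new} satisfy $I_l\cdots I_{k+1}=\Pi_lG_k$ for $l>k$, and $N_q^0\lesssim2^{-q/2}$.
\end{lemma}
\begin{proof}
Let $u\in\mathcal U_{k-1}$. The local space has dimension twelve, so on $T\in\mathcal T_{k-1}$
\[
u=p+\sum_id_i(\lambda_i-\tfrac12)_+^2+\sum_ib_i\,\ell_i|\ell_i|,\qquad p\in\mathbb P_2 .
\]
The first two terms are quadratic on each child and are reproduced by $\Pi_k$. The line $\ell_i=0$ halves the areas of the central child and of the child at $z_i$. By \eqref{eq:comm}, the Hessians of $v=\Pi_ku$ therefore satisfy
\[
\mathsf H_1-\mathsf H_0=2d_1\nabla\lambda_1\otimes\nabla\lambda_1
-2b_2\nabla\ell_2\otimes\nabla\ell_2+2b_3\nabla\ell_3\otimes\nabla\ell_3 .
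\]
The first vector in \eqref{eq:beta} is orthogonal to $\nabla\lambda_1$, and the second to $\nabla\ell_2$. Their products with $\nabla\ell_3$ are $1$ and $3$. Hence $\beta_i(v)=b_i$, and $\widetilde v=u$. Thus $G_k\Pi_k=\Id$ on $\mathcal U_{k-1}$, and the product formula follows by induction.

For $v\in M_k$ let $\eta_v=\nabla^2G_kv-\nabla_h^2v$. This field is constant on each triangle of the split of $\mathcal T_k$. By \eqref{eq:local} and an inverse estimate, $\|\eta_v\|\lesssim\kn{v}_k$. Moreover,
\begin{equation}\label{eq:eta}
\nabla_h^2\Pi_lG_kv=\nabla_h^2v+E_l\eta_v,\qquad E_k\eta_v=0 .
\end{equation}
The field $E_l\eta_v$ jumps only within distance $h_l$ of the edges of the split. This region covers a fraction $O(2^{k-l})$ of each $T\in\mathcal T_k$, and on $T$ we have $|E_l\eta_v|\lesssim h_k^{-1}\|\eta_v\|_T$. Also $j_l(v)^2=2^{k-l}j_k(v)^2$. Consequently
\[
j_l(\Pi_lG_kv)^2\lesssim2^{k-l}\big(j_k(v)^2+\|\eta_v\|^2\big).
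\]
Lemma~\ref{lem:mwx} now gives the bound for $N_q^0$.
\end{proof}

\begin{theorem}\label{thm:morley}
For the Morley element with the prolongations \eqref{eq:new}, both of the following V-cycles have contraction numbers bounded away from one uniformly in $J$:
\begin{itemize}
\item[\rm(i)] the cycle with the Morley matrices on all levels, one Jacobi step with a sufficiently small fixed damping factor $\omega$, and $B_1=\omega A_1^{-1}$;
\item[\rm(ii)] the cycle with the Galerkin coarse matrices $A_{k-1}=I_k^tA_kI_k$, one undamped Gauss-Seidel step, and an exact coarsest solve.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:new} and Corollary~\ref{cor:damped}.

In (ii), by \eqref{eq:eta}, the form on level $k\leq J$ is
\[
a_k(v,w)=a(\Pi_JG_kv,\Pi_JG_kw)=a(v,w)+(\mathcal DE_J\eta_v,E_J\eta_w).
\]
The last term is positive semidefinite and bounded by $C\kn{v}_k\kn{w}_k$. Since $\kn{v}_k^2\lesssim a(v,v)$ and $\kn{w}_k\leq\sn{w}_k$, these forms satisfy (H1) and (H2) uniformly in $J$. Their matrices are uniformly sparse because $G_k$ is local, and their diagonals are comparable to those of $a$. So (R) holds.

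Step 1 of Theorem~\ref{thm:main} bounds $\lambda_{\min}(B_JA_J)$ from below. The Galerkin relation gives $I_kA_{k-1}^{-1}I_k^t\leq A_k^{-1}$, and induction in \eqref{eq:rec} gives $B_J\leq A_J^{-1}$.
\end{proof}

Part (ii) is a subspace correction method, close in spirit to \cite{TangXu}. Part (i) should be compared with Theorem~\ref{thm:div}, whose exponential growth occurs with the same matrices and the same weak smoother.

\subsection{The Classical Crouzeix-Raviart V-cycle}
For $m=1$, averaging needs no modification. The decay of the unsmoothed scheme goes back to Oswald \cite{Oswald92a,Oswald08}. We include a proof in the form needed here.

\begin{theorem}\label{thm:cr}
For the planar Crouzeix-Raviart element with the averaging prolongation, $N_q^0\to0$. Hence the V-cycle with one Jacobi or Richardson step, damped by a sufficiently small fixed factor $\omega$, is an optimal preconditioner. It is a uniform contraction if in addition $B_1=\omega A_1^{-1}$.
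\end{theorem}
\begin{proof}
Glue two copies of the mesh along $\partial\Omega$ and extend functions oddly. Averaging on this closed surface reproduces the zero boundary values. All vertices not belonging to $\mathcal T_1$ have valence six.

Let $v\in M_k$, $u_k=v$ and $u_l=I_lu_{l-1}$. At a vertex, list cyclically the values $y_i$ taken by $u_l$ from the adjacent triangles, and put $\delta_i=(y_{i+1}-y_{i-1})/4$.

The difference $u_{l+1}-u_l$ vanishes on central children. On the corner child of the $i$th triangle, its midpoint values are $(y_{i\pm1}-y_i)/4$ on the two half edges and zero on the third edge. At an old vertex this gives the new values
\begin{equation}\label{eq:old}
y_i'=\tfrac14(y_{i-1}+2y_i+y_{i+1}),\qquad y_{i+1}'-y_i'=\delta_i+\delta_{i+1}.
\end{equation}
At a new vertex the six values are, up to a common constant, $(0,\xi_1,\xi_2,0,\xi_3,\xi_4)$. Each $\xi_j$ equals $\pm\delta_i$ for an endpoint of the bisected edge, and each old $\delta_i$ occurs exactly twice in this way.

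The numbers $\delta_i'$ at a new vertex satisfy
\[
16\sum_i(\delta_i')^2=\sum_j\xi_j^2+(\xi_1-\xi_4)^2+(\xi_2-\xi_3)^2\leq3\sum_j\xi_j^2 .
\]
At an old vertex of valence $d$, the vector $\delta$ has zero sum and is averaged by the same rule as $y$. Its squared length is multiplied by at most $\cos^4(\pi/d)$, which equals $9/16$ for $d=6$.

Let $\Psi_l$ be the sum of all $\delta_i^2$ over the vertices of $\mathcal T_1$, and $\Phi_l$ the sum over the other vertices. We have shown that, for some $\theta_0<1$,
\[
\Psi_{l+1}\leq\theta_0\Psi_l,\qquad
\Phi_{l+1}\leq\tfrac9{16}\Phi_l+\tfrac38(\Phi_l+\Psi_l)=\tfrac{15}{16}\Phi_l+\tfrac38\Psi_l .
\]
Both sequences therefore decay geometrically.

Let $Y_l$ be the sum of $(y_{i+1}-y_i)^2$ over all vertices on level $l$. Jumps vanish at edge midpoints, so $\Phi_k+\Psi_k\lesssim Y_k\lesssim j_k(v)^2$. By \eqref{eq:old} and the description of the new vertices, $Y_{l+1}\lesssim\Phi_l+\Psi_l$. Hence, for some $\theta<1$,
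\[
\|\nabla_h(u_{l+1}-u_l)\|\lesssim Y_l^{1/2}\lesssim\theta^{l-k}j_k(v).
\]
A piecewise linear function $w$ on $\mathcal T_i$ satisfies $j_l(w)=2^{(i-l)/2}j_i(w)$ for $l\geq i$. With \eqref{eq:inv}, this yields
\[
j_l(u_l)\lesssim\sum_{i=k}^l2^{(i-l)/2}\theta^{i-k}j_k(v).
\]
Thus $N_q^0\to0$, and Corollary~\ref{cor:damped} applies.
\end{proof}

\section{Conclusion}
We have analyzed the nonconforming V-cycle with rediscretized coarse levels, one smoothing step and no regularity assumption. Under the hypotheses of Sections 2 and 4, the main findings are as follows.
\begin{enumerate}
\item The V-cycle is an optimal preconditioner exactly when $N_q<1$ for some $q$. Its smallest eigenvalue never deteriorates.
\item There are always prolongations for which the undamped cycle is a uniform contraction. This covers the Morley-Wang-Xu elements in every dimension.
\item On uniformly refined planar meshes, averaging can make the Morley cycle diverge. With sufficient damping, the prolongation \eqref{eq:new} and the classical Crouzeix-Raviart prolongation give uniform convergence.
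\end{enumerate}
The thresholds $\omega_0$ and $L_0$ do not depend on the number of levels, but we have not computed them. We have also not determined for which initial meshes the last two prolongations satisfy the criterion with an undamped smoother.

\end{document}
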